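\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\def\EE{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\erre{\mathbb{R}}
\def\DD{\mathcal{D}}
\def\YY{\mathcal{Y}}
\def\Exc{\mathcal{E}}
\def\Opt{\mathrm{Opt}}
\def\gap{\mathrm{gap}}

\begin{document}
\title{The $k$-Facility Location Problem with an Unknown Prior: A Smoothness Threshold for Bayesian Truthfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The $k$-Facility Location Problem with an Unknown Prior}
\institute{}
\maketitle

\begin{abstract}
We study the $k$-Facility Location Problem ($k$-FLP), with $k\ge2$, when $n$ agents are sampled from a distribution on an interval. Auricchio and Zhang showed that a designer who knows the distribution can choose a percentile mechanism whose Bayesian approximation ratio tends to $1$. We ask whether the distribution can instead be learned from the reports themselves, without payments and with exact Bayesian truthfulness. The answer is governed by the regularity of the density. Over densities of H\"older smoothness $\alpha$, a randomized truthful mechanism can be asymptotically optimal if and only if $\alpha\ge1$. For $\alpha>1$, the best ratio exceeds $1$ by $n^{-\frac{\alpha-1}{4\alpha+2}}$, up to logarithmic factors. At $\alpha=1$, the excess lies between two negative powers of $\log n$. In particular, for every $k$, one sequence of mechanisms is eventually truthful and asymptotically optimal under every Lipschitz density. No such sequence exists in dominant strategies.

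\keywords{Bayesian Mechanism Design \and Facility Location Problem \and Prior-Independent Mechanisms \and Minimax Rates.}
\end{abstract}

\section{Introduction}

A public decision often rests on information that only the affected agents possess. Mechanism Design looks for decision rules that are \textit{truthful}, so that nobody profits from distorting this information, and measures how much efficiency the requirement costs. Since the work of Procaccia and Tennenholtz \cite{PT}, the standard test case without payments has been the $k$-Facility Location Problem ($k$-FLP): $n$ agents report positions on a line, $k$ facilities are opened, and each agent travels to the closest one. For $k=1$, the median is truthful and optimal. For $k=2$, deterministic truthful mechanisms lose a factor linear in $n$ in the worst case \cite{Lu}, and for $k\ge3$ the anonymous ones lose an unbounded factor \cite{FT}.

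Auricchio and Zhang \cite{AZ} showed that this loss disappears when the positions are independent samples of a known distribution $\mu$. They considered the percentile mechanisms of \cite{Sui}, which open the facilities at prescribed order statistics. If the percentiles are computed from the Wasserstein projection of $\mu$ onto the measures with $k$ atoms, the ratio between the expected cost and the expected optimal cost is $1+O(n^{-1/2})$ for compactly supported $\mu$. If they are computed from an approximation $\tilde\mu$, the limit of the ratio is $1+O(W_\infty(\mu,\tilde\mu))$.

In that analysis, $\tilde\mu$ comes from outside the mechanism. Yet the designer is about to receive an excellent approximation of $\mu$, namely the reports. Using them to tune the mechanism gives each agent a new way to move the facilities. This leads to our question: \textit{when can the distribution be learned from the agents it describes without losing truthfulness, and how fast?}

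\subsection{Our Contribution}

We use the notions of Bayesian truthfulness and Bayesian approximation ratio of \cite{AZ}, and we allow randomization. We require a single mechanism to be truthful under every density on $[0,1]$ in a H\"older ball of order $\alpha$. Let $\Exc_n$ be the smallest amount by which the worst ratio of such a mechanism over the ball can exceed $1$. Table \ref{tab:rates} collects our bounds.

\begin{table}[t]
\centering
\begin{tabular}{l@{\hskip 0.4in}c@{\hskip 0.4in}c}
\toprule
 & Lower bound (Theorem \ref{thm:lower}) & Upper bound (Theorem \ref{thm:upper})\\
\midrule
$\alpha<1$ & $1$ & $1$ (trivial)\\
$\alpha=1$ & $(\log n)^{-3/2}$ & $(\log n)^{-1/4}(\log\log n)^{1/2}$\\
$\alpha>1$ & $\varepsilon_n/\sqrt{\log n}$ & $\varepsilon_n\sqrt{\log n}$\\
\bottomrule
\end{tabular}
\smallskip
\caption{\small The order of $\Exc_n$ for fixed $k\ge2$ and a sufficiently large H\"older ball, where $\varepsilon_n=(\log n/n)^{(\alpha-1)/(4\alpha+2)}$.\label{tab:rates}}
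\end{table}

Thus asymptotic optimality is possible exactly from Lipschitz regularity onwards. The threshold is due to incentives alone, since with honest agents the optimum is attained under every distribution. Incentives also limit the speed. The rate $n^{-1/2}$ of \cite{AZ} is out of reach even if the unknown density is $C^\infty$ and depends on one real parameter (Corollary \ref{cor:param}).

Our mechanism rests on two observations. First, a rarely used lottery over two facilities can imitate a small transfer that depends on an agent's \emph{true} position. Second, under a smooth density, the number of agents in a short cell is predicted by the numbers in nearby cells. We reward the inhabitants of each cell in proportion to the excess of its count over the prediction. An agent who reports another cell lowers its own reward, while under truthful reports all the rewards are nearly zero, and hence cheap to implement. With cells of length $h$, a penalty $\beta/n$ for lying costs about $\beta h^{\alpha-1}$. Such a penalty protects a randomized optimizer whose error is about $1/\beta$, and sampling noise forces $h\gtrsim n^{-1/(2\alpha+1)}$. Balancing these terms gives the exponent. Two further devices are needed: a correction for very small lies, and, when $\alpha=1$, an average over many values of $h$.

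For the lower bounds, we build distributions with two nearly tied optima, among which a group of agents can switch to its own advantage. We then perturb the density around this group at all scales, and bound the penalty that any mechanism can impose on its members.

\subsection{Related Work}

The closest work is \cite{AZ}. Besides the results above, it shows that the optimal percentiles do not depend on the location and scale of $\mu$. The shape of $\mu$ must still be known. The mechanisms of \cite{Sui,GNP} are tuned on samples that are separate from the strategic reports. Without information on the prior, the best guarantees we know for the $k$-FLP are worst-case ones. The Proportional Mechanism has ratio $4$ for $k=2$ \cite{Lu}. Jia \cite{Jia} obtained about $3.519$ for $k=2$, concurrently with a bound of $11/3$ by Ma and Peng described there, and $6$ for $k=3$. Aziz, Mackenzie, and Suzuki \cite{AMS} obtained $8$ for $k=3$. The mechanisms of \cite{Jia,AMS} are manipulable for $k\ge4$. These results concern dominant strategies and all profiles. Ours concern Bayesian truthfulness and reach ratio $1+o(1)$ for every $k$. Asking one mechanism to perform well for a whole class of priors is customary in auction design \cite{DRY}.

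Our randomized optimizer is the exponential mechanism of McSherry and Talwar \cite{MT}, which is only approximately truthful. Nissim, Smorodinsky, and Tennenholtz \cite{NST} made it exactly truthful, also for facility location, by mixing it with a strictly truthful rule. Their designer can restrict which facility an agent uses. Leung and Lui \cite{LL} obtained prior-independent mechanisms that are approximately truthful, and exactly truthful if some reports can be verified. N\'u\~nez and Pivato \cite{NP} approximated voting rules with finitely many alternatives by truth-revealing ones, under conditions on the voters' beliefs. We borrow the idea of mixing from this literature, but we have a continuum of types and use neither imposition nor verification. A random dictator alone would not be enough here: when used with probability $\eta\ll1$, it charges a liar at most $\eta/n$, against a possible gain of order $\beta/n\gg1/n$.

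Rewarding reports that are more frequent than predicted is reminiscent of Prelec's truth serum \cite{Prelec}, which uses payments and correlated types. The estimate we use at $\alpha=1$ is a discrete version of Dorronsoro's inequality \cite{Dor}. Integration by parts against a random parameter, which drives our lower bounds, is the device behind the van Trees inequality \cite{GL} and the score attack in differential privacy \cite{CWZ}.

\section{Preliminaries}

This section sets up the model and records the elementary estimates used later.

\paragraph{The $k$-Facility Location Problem.}
Fix $k\ge2$. Positions and reports lie in $I=[0,1]$. As in \cite{AZ}, facilities may be placed anywhere in $\erre$ and may coincide. An agent at $x$ has cost $c(x,\vec y)=\min_j|x-y_j|$. For a probability measure $\nu$, put
\[
SC(\nu,\vec y)=\int c(x,\vec y)\,d\nu(x),\qquad \Opt(\nu)=\min_{\vec y\in\erre^k}SC(\nu,\vec y).
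\]
The Social Cost of $\vec y$ at the profile $\vec x\in I^n$ is $SC(\mu_{\vec x},\vec y)$, where $\mu_{\vec x}=\frac1n\sum_i\delta_{x_i}$. We identify an absolutely continuous measure with its density.

\paragraph{Bayesian Analysis.}
A mechanism $f$ measurably assigns to each $\vec x\in I^n$ a lottery over $\erre^k$. We write $K_f(x;\vec x)$ for the expectation of $c(x,\vec Y)$ when $\vec Y\sim f(\vec x)$. Let $\vec X$ have i.i.d. entries with law $\mu$. We say that $f$ is \textit{truthful under $\mu$} if
\begin{equation}\label{eq:BIC}
\EE\,K_f\big(x;(x,\vec X_{-i})\big)\le\EE\,K_f\big(x;(x',\vec X_{-i})\big)\qquad\text{for all }i\text{ and all }x,x'\in I.
\end{equation}
It is \textit{truthful in dominant strategies} if the inequality holds for every fixed $\vec x_{-i}$. Agents report positions only, and are not asked about the prior. The Bayesian approximation ratio is
\[
B_{ar}^{(n)}(f,\mu)=\frac{\EE\,SC(\mu_{\vec X},\vec Y)}{\EE\,\Opt(\mu_{\vec X})},\qquad \vec Y\sim f(\vec X).
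\]

\paragraph{Basic Assumptions.}
For $\alpha>0$ and $q=\lceil\alpha\rceil-1$, let
\[
[\rho]_\alpha=\sup_{x\ne x'}\frac{|\rho^{(q)}(x)-\rho^{(q)}(x')|}{|x-x'|^{\alpha-q}}.
\]
Let $\DD(\alpha,L)$ be the set of probability densities $\rho\in C^q(I)$ with $1/L\le\rho\le L$ and $[\rho]_\alpha\le L$. The case $\alpha=1$ is that of Lipschitz densities. We study
\[
\Exc_n(\alpha,L)=\inf_f\ \sup_{\mu\in\DD(\alpha,L)}B_{ar}^{(n)}(f,\mu)-1,
\]
where $f$ ranges over the mechanisms that are truthful under every $\mu\in\DD(\alpha,L)$. We set $\varepsilon_n=(\log n/n)^{(\alpha-1)/(4\alpha+2)}$. The letter $C$ denotes positive constants that depend only on $k,\alpha,L$ and may change from line to line. We always take $n$ large in terms of $k,\alpha,L$.

\paragraph{Basic Estimates.}
Since $c(\cdot,\vec y)$ is $1$-Lipschitz, $|SC(\nu,\vec y)-SC(\nu',\vec y)|$ is at most the Wasserstein distance $W_1(\nu,\nu')$. On the line, $W_1$ is the $L^1$ distance between the distribution functions, so $\EE\,W_1(\mu_{\vec X},\mu)\le n^{-1/2}$. Therefore
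\begin{equation}\label{eq:basic}
\begin{gathered}
\EE\,|SC(\mu_{\vec X},\vec Y)-SC(\mu,\vec Y)|\le n^{-1/2},\\
\Opt(\mu)-n^{-1/2}\le\EE\,\Opt(\mu_{\vec X})\le\Opt(\mu).
\end{gathered}
\end{equation}
If the density of $\mu$ is at most $L$, then $\mu\{c(\cdot,\vec y)\le t\}\le2kLt$, whence $\Opt(\mu)\ge1/(4kL)$. Finally, we use Bernstein's inequality in the following form. A sum of independent centred variables, each bounded by $B$ and with total variance at most $v$, exceeds $\sqrt{2vu}+Bu$ in absolute value with probability at most $2e^{-u}$.

\section{An Asymptotically Optimal Prior-Independent Mechanism}\label{sec:upper}

In this section, we assume $\alpha\ge1$ and prove the upper bounds. We first construct the transfers and the predictions, then define the mechanism, and lastly analyse it.

\subsection{Lotteries as Transfers}

Let $\tau_b(u)=\max\{0,1-2|u|/b\}$ be the tent of height $1$ and base $b$.

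\begin{lemma}\label{lem:lottery}
Let $F(x)=\sum_i\gamma_i\tau_{b_i}(x-z_i)$ be a finite sum with $b_i\le1$ and $z_i\in[-\frac12,\frac32]$. Suppose that its \emph{weight} $\omega=\sum_i4|\gamma_i|/b_i$ is at most $1$. Then there is a lottery under which every $x\in I$ has expected cost $1+F(x)$, and cost at most $2$ in each outcome.
\end{lemma}

\begin{proof}
We have $\tau_b(u)=(|u-b/2|-2|u|+|u+b/2|)/b$. Hence $F(x)=\sum_j\sigma_j|x-z'_j|$, with $z_j'\in[-1,2]$, $\sum_j\sigma_j=0$, and $\sum_j|\sigma_j|=\omega$. Select the index $j$ with probability $|\sigma_j|$. If $\sigma_j>0$, place all the facilities at $z'_j$. If $\sigma_j<0$, place one at $z'_j-2$ and the others at $z'_j+2$, so that $x$ pays $2-|x-z'_j|$. These outcomes contribute $F(x)+\omega$ to the expected cost. With the remaining probability $1-\omega$, toss a fair coin between the facility sets $\{0\}$ and $\{-2,2\}$, which gives every $x\in I$ expected cost $1$.
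\qed
\end{proof}

\subsection{Predicting a Cell from Its Neighbours}

Let $b=1/M$ with $M$ an integer, and let $s\notin b\mathbb Z$. Label consecutive points of the grid $s+b\mathbb Z$ so that $e_0<0<e_1<\dots<e_M<1<e_{M+1}$. For $0\le j\le M$, define the \textit{cell} $B_j=[e_j,e_{j+1})\cap I$ and its \textit{centre} $a_j=e_j+b/2$. Only $B_0$ and $B_M$ are shorter than $b$. The \textit{histogram} of a measure $\nu$ is the vector $(\nu(B_j))_j\in\erre^{M+1}$, and that of a profile $\vec x$ is the histogram of $\mu_{\vec x}$. We denote the standard basis by $u_0,\dots,u_M$.

Let $r=\max\{1,\lceil\alpha\rceil-1\}$. Given an integer $R$ with $M\ge2R+4$, put
\[
S_j=\begin{cases}\{j+2,\dots,j+R+1\}&\text{if }j\le M/2,\\ \{j-R-1,\dots,j-2\}&\text{otherwise.}\end{cases}
\]
All the cells indexed by $S_j$ have length $b$.

\begin{lemma}\label{lem:weights}
There is $R=R(r)$ such that, whenever $M\ge2R+4$, there are continuous functions $w_{jl}$ on $B_j$ with $|w_{jl}|\le1/(2b)$ and
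\[
P(x)=\sum_{l\in S_j}w_{jl}(x)\int_{B_l}P
\]
for all $x\in B_j$ and all polynomials $P$ of degree at most $r$.
\end{lemma}

\begin{proof}
If such a polynomial has integral zero on $[i,i+1]$ for $i=0,\dots,r$, then it has $r+1$ roots and vanishes. Hence there are polynomials $\lambda_i$ with $P(u)=\sum_{i=0}^r\lambda_i(u)\int_i^{i+1}P$ for all $P$. Choose an integer $m\ge2$ such that every $|\lambda_i|$ is at most $m/2$ on $[-1,r+2]$, and let $R=(r+1)m$. Group the cells of $S_j$ into $r+1$ consecutive blocks of $m$ cells. Let $u(x)$ be the increasing affine map that sends the blocks to the intervals $[i,i+1]$. It sends $B_j$ into $[-1,r+2]$. For $l$ in block $i$, take $w_{jl}(x)=\lambda_i(u(x))/(mb)$.
\qed
\end{proof}

For any $p\in\erre^{M+1}$, define the predicted density and the \textit{excess} of cell $j$ by
\[
\hat\rho_p(x)=\sum_{l\in S_j}w_{jl}(x)p_l\quad(x\in B_j),\qquad D_j(p)=p_j-\int_{B_j}\hat\rho_p .
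\]
Both are linear in $p$. Each $l$ belongs to at most $2R$ sets $S_j$, so $\int_I|\hat\rho_p|\le R\|p\|_1$. Moreover,
\begin{equation}\label{eq:D}
D_j(u_j)=1,\qquad D_j(u_{j\pm1})=0,\qquad |D_j(u_l)|\le\tfrac12\quad(l\ne j).
\end{equation}
If $\bar p$ is the histogram of $\rho\in\DD(\alpha,L)$, applying Lemma \ref{lem:weights} to a Taylor polynomial of $\rho$ gives
\begin{equation}\label{eq:taylor}
\|\hat\rho_{\bar p}-\rho\|_\infty\le Cb^\alpha,\qquad|D_j(\bar p)|\le Cb^{1+\alpha}.
\end{equation}

\subsection{The Mechanism}

The mechanism has four parameters: a mesh $h$, a number of scales $N$, an inverse temperature $\beta\ge1$, and a probability $\eta$. We put $h_\ell=2^{-\ell}h$ and $\kappa=2R\beta$, and we require
\begin{equation}\label{eq:params}
1/h\in\mathbb N,\qquad 1/h\ge\max\{2R+4,N\},\qquad h_{N-1}\ge n^{-1/3},\qquad \tfrac1n\le\eta\le\tfrac12 .
\end{equation}
A shift $s$ is drawn uniformly from $[0,h)$, excluding the finitely many multiples of $h_{N-1}$. It determines the nested grids $s+h_\ell\mathbb Z$, for $0\le\ell<N$. We now describe three components.

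\paragraph{The optimizer.}
On the grid of mesh $h$, for any real vector $p$, define
\[
\widehat{SC}_p(\vec y)=\sum_jp_j\,c(a_j,\vec y)+\sum_j\int_{B_j}\big(c(x,\vec y)-c(a_j,\vec y)\big)\hat\rho_p(x)\,dx .
\]
Let $G_p$ be the probability measure on $I^k$ with density proportional to $\exp(-\beta\widehat{SC}_p)$, and let $g(x,p)=\int c(x,\vec y)\,dG_p(\vec y)$. For a bounded $F$, the derivative of $\int F\,dG_p$ in the direction $v$ is $-\beta\,\mathrm{Cov}_{G_p}(F,\widehat{SC}_v)$. For $l\neq j$, we have $|\widehat{SC}_{u_l-u_j}|\le|l-j|h+Rh\le2Rh|l-j|$. Hence, for all $p$ and all $\theta\in\erre$,
\begin{equation}\label{eq:stable}
\Big|\int F\,dG_{p+\theta(u_l-u_j)}-\int F\,dG_p\Big|\le\kappa h\,|l-j|\,|\theta|\,\|F\|_\infty .
\end{equation}

\paragraph{The correction.}
Still on the grid of mesh $h$, for $1\le j\le 1/h$ let
\[
\Pi_jp=p-D_j(p)(u_j-u_{j-1}),\qquad\Gamma_j(p)=g(e_j,\Pi_jp)-g(e_j,p).
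\]
By \eqref{eq:D}, $\Pi_j(u_j-u_{j-1})=0$. Thus, once $\Gamma_j$ is added to its cost, an agent at $e_j$ is indifferent between the two cells that meet there. By \eqref{eq:stable}, $|\Gamma_j(p)|\le\kappa h|D_j(p)|$.

\paragraph{The rewards.}
For $b\in\{h_0,\dots,h_{N-1}\}$, let $p^b$ be the histogram of the reports on the grid of mesh $b$. Using the centres and excesses of that grid, put
\[
V_b(x)=\sum_j\tau_b(x-a_j)D_j(p^b),\qquad Z_b=\frac1b\sum_j|D_j(p^b)|.
\]
The \textit{transfer} and the \textit{roughness} of the profile are
\[
T(x)=\sum_{j=1}^{1/h}\tau_h(x-e_j)\Gamma_j(p^h)-\frac{32\kappa}N\sum_{\ell=0}^{N-1}V_{h_\ell}(x),\qquad Z=\frac1N\sum_{\ell=0}^{N-1}Z_{h_\ell}.
\]
The weight of $T$ is at most $4\kappa hZ_h+128\kappa Z\le132\kappa Z$, because $h\le1/N$. We say that the profile \textit{passes at $s$} if $132\kappa Z\le\eta$.

\begin{definition}
The mechanism $f^*$ collects the reports, draws $s$, and runs one of three branches.
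\begin{enumerate}
\item With probability $1-2\eta$, it draws the facilities from $G_{p^h}$.
\item With probability $\eta$, it runs the lottery of Lemma \ref{lem:lottery}, with $F=(1-2\eta)T/\eta$ if the profile passes at $s$ and $F=0$ otherwise.
\item With probability $\eta$, it places all the facilities at a uniformly chosen report.
\end{enumerate}
\end{definition}

If $\vec x$ passes at $s$, then the expected cost of the position $x$, given $s$, is
\begin{equation}\label{eq:cost}
(1-2\eta)\big(g(x,p^h)+T(x)\big)+\eta+\frac\eta n\sum_{i=1}^n|x-x_i|.
\end{equation}

\begin{lemma}\label{lem:expost}
Let $\vec x=(x,\vec x_{-i})$ and $\vec x'=(x',\vec x_{-i})$. If both profiles pass at every $s$, then
\[
K_{f^*}(x;\vec x')-K_{f^*}(x;\vec x)\ge\frac\eta n|x-x'|.
\]
In all cases, the left-hand side is at least $(\eta/n-2n^{1/3})|x-x'|$.
\end{lemma}

\begin{proof}
The third branch contributes exactly $\eta|x-x'|/n$. The first two branches have costs in $[0,2]$, and they change only if the finest grid separates $x$ from $x'$. This has probability at most $|x-x'|/h_{N-1}$, which proves the second claim.

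For the first claim, write $\Delta$ for the change of a quantity when $\vec x$ is replaced by $\vec x'$. By \eqref{eq:cost}, it suffices to show that
\begin{equation}\label{eq:goal}
\EE_s\Big[\Delta\bar g(x)-\frac{32\kappa}N\sum_\ell\Delta V_{h_\ell}(x)\Big]\ge0,
\end{equation}
where $\bar g(x)=g(x,p^h)+\sum_j\tau_h(x-e_j)\Gamma_j(p^h)$.

Let $t_b=0$ if $x$ and $x'$ share a cell of mesh $b$. Otherwise, let $t_b=\tau_b(x-a)$, where $a$ is the centre of the cell of $x$. Only this cell contributes to $V_b(x)$, so \eqref{eq:D} gives
\begin{equation}\label{eq:reward}
-\Delta V_b(x)\ge\frac{t_b}{2n}\ge0 .
\end{equation}
Let $v=\Delta p^h$. Either $v=0$ or $v=(u_l-u_j)/n$, where $x\in B_j$ and $x'\in B_l$.

\textit{Case $|x-x'|\ge h/2$.} Since $h|l-j|\le1$, \eqref{eq:stable} gives $|\Delta g(z,p^h)|\le\kappa/n$ for all $z\in I$. For every $m$, we have $\Pi_mv=v-D_m(v)(u_m-u_{m-1})$ with $|D_m(v)|\le2/n$. Applying \eqref{eq:stable} twice,
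\[
|\Delta g(e_m,\Pi_mp^h)|\le\kappa/n+2\kappa h/n\le2\kappa/n.
\]
At most one tent $\tau_h(x-e_m)$ is nonzero, so $|\Delta\bar g(x)|\le4\kappa/n$ for every $s$.

On each grid, the position of $x$ within its grid interval is uniformly distributed. If $x$ lies in the open half that faces $x'$, the two points are in different cells. Hence $\EE_st_b\ge1/4$. By \eqref{eq:reward}, the rewards contribute at least $4\kappa/n$ to \eqref{eq:goal}, as required.

\textit{Case $|x-x'|<h/2$.} We show that the bracket in \eqref{eq:goal} is nonnegative for every $s$. If $v=0$, this follows from \eqref{eq:reward}. Otherwise, $x$ and $x'$ are separated by the point $e_m$ of the coarsest grid that is nearest to $x$, and $v=\pm(u_m-u_{m-1})/n$. Then $\Pi_mv=0$, $|x-e_m|=t_hh/2$, and $\tau_h(x-e_m)=1-t_h$. Consequently,
\[
\Delta\bar g(x)=t_h\,\Delta g(e_m,p^h)+\Delta\big(g(x,p^h)-g(e_m,p^h)\big).
\]
Apply \eqref{eq:stable} to $c(e_m,\cdot)$ and to $c(x,\cdot)-c(e_m,\cdot)$, which are bounded by $1$ and $t_hh/2$. We obtain $|\Delta\bar g(x)|\le2\kappa ht_h/n$. The reward of mesh $h$ alone contributes at least $16\kappa t_h/(Nn)\ge16\kappa ht_h/n$, and the other rewards contribute nonnegative amounts.
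\qed
\end{proof}

\subsection{The Bayesian Analysis of the Mechanism}

It remains to show that samples of a smooth density pass the test and lead the optimizer to good locations.

\begin{lemma}\label{lem:regular}
Let $\mu\in\DD(\alpha,L)$ and fix an agent $i$. With probability at least $1-n^{-3}$ over $\vec X_{-i}$, for all $x\in I$ and all $s$, the profile $(x,\vec X_{-i})$ satisfies
\begin{gather}
\sup_{\vec y\in I^k}|\widehat{SC}_{p^h}(\vec y)-SC(\mu,\vec y)|\le C\Big(h^\alpha+\sqrt{\tfrac{\log n}{nh}}\Big),\label{eq:accuracy}\\
Z\le z_n:=C\sqrt{\frac{\log n}{nh_{N-1}^3}}+\begin{cases}Ch^{\alpha-1}&\text{if }\alpha>1,\\ CN^{-1/2}&\text{if }\alpha=1.\end{cases}\label{eq:rough}
\end{gather}
\end{lemma}

\begin{proof}
We claim that, with the stated probability, every profile $\vec x=(x,\vec X_{-i})$ satisfies
\begin{equation}\label{eq:disc}
|\mu_{\vec x}(B)-\mu(B)|\le C\sqrt{b\log n/n}
\end{equation}
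for each of the $N$ meshes $b$ and every interval $B\subset I$ of length at most $b$. Indeed, consider the at most $n^2$ intervals of length at most $2b$ with endpoints in $\frac1n\mathbb Z\cap I$. Their counts have variance at most $2Lbn$, and $bn\ge\log n$. Bernstein's inequality with $u=7\log n$ and a union bound give \eqref{eq:disc} for all of them. Any other $B$ lies between two such intervals, the inner one possibly empty, whose lengths differ by at most $2/n$. This approximation and the report of agent $i$ add only $C/n$.

Assume \eqref{eq:disc}, fix $s$, let $\rho$ be the density of $\mu$, and let $\bar p^b$ be its histograms. Then $\|p^b-\bar p^b\|_1\le C\sqrt{\log n/(nb)}$. The difference in \eqref{eq:accuracy} equals
\[
\sum_j(p^h_j-\bar p^h_j)c(a_j,\vec y)+\sum_j\int_{B_j}\big(c(x,\vec y)-c(a_j,\vec y)\big)(\hat\rho_{p^h}-\rho)(x)\,dx,
\]
so \eqref{eq:accuracy} follows from \eqref{eq:taylor} and $\int|\hat\rho_p|\le R\|p\|_1$. Likewise,
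\[
Z_b\le\bar Z_b+C\sqrt{\frac{\log n}{nb^3}},\qquad\text{where }\bar Z_b=\frac1b\sum_j|D_j(\bar p^b)|.
\]
By \eqref{eq:taylor}, $\bar Z_b\le Cb^{\alpha-1}$, which proves \eqref{eq:rough} for $\alpha>1$.

For $\alpha=1$, we show that $\bar Z_b$ is small at most scales. Let $\chi_{b,j}=\sum_lD_j(u_l)\mathbf 1_{B_l}$, so that $D_j(\bar p^b)=\int\chi_{b,j}\rho$. This function is bounded by $1$ and vanishes outside a subinterval of $I$ of length at most $(R+2)b$ that contains $B_j$. By Lemma \ref{lem:weights}, it is orthogonal to affine functions. Hence $\Psi_{b,j}(x)=\int_0^x\chi_{b,j}$ is $1$-Lipschitz, vanishes outside the same interval, and has integral zero. Moreover, $D_j(\bar p^b)=-\int\Psi_{b,j}\rho'$.

Consider the Gram matrix in $L^2(I)$ of all the functions $b^{-3/2}\Psi_{b,j}$. Let $b'\le b$. Subtracting from $\Psi_{b,j}$ its value at a point of the support of $\Psi_{b',j'}$ gives $|\int\Psi_{b,j}\Psi_{b',j'}|\le Cb'^3$. The corresponding entry is thus at most $C(b'/b)^{3/2}$ in absolute value. A function of mesh $b$ overlaps at most $Cb/b'$ functions of each mesh $b'\le b$, and at most $C$ functions of each coarser mesh. The meshes are dyadic, so the absolute row sums are at most $C$. Since the matrix is symmetric, its operator norm is at most $C$. Therefore
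\[
\sum_b\bar Z_b^2\le2\sum_b\sum_j\frac{D_j(\bar p^b)^2}{b^3}\le C\|\rho'\|_2^2\le C .
\]
By the Cauchy--Schwarz inequality, $\frac1N\sum_b\bar Z_b\le CN^{-1/2}$.
\qed
\end{proof}

Combining the last two lemmas yields the upper bounds.

\begin{theorem}\label{thm:upper}
Let $k\ge2$, $\alpha\ge1$, and $L\ge1$. For all large $n$, there are parameters for which $f^*$ is truthful under every $\mu\in\DD(\alpha,L)$ and satisfies, for all such $\mu$,
\[
B_{ar}^{(n)}(f^*,\mu)\le1+\begin{cases}C\varepsilon_n\sqrt{\log n}&\text{if }\alpha>1,\\ C(\log n)^{-1/4}(\log\log n)^{1/2}&\text{if }\alpha=1.\end{cases}
\]
\end{theorem}

\begin{proof}
Consider any parameters that satisfy \eqref{eq:params} and $\eta\ge132\kappa z_n$. On the event of Lemma \ref{lem:regular}, every profile $(x,\vec X_{-i})$ passes at every $s$. By Lemma \ref{lem:expost}, reporting $x'\ne x$ raises the expected cost of agent $i$ by at least
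\[
\big(\eta/n-2n^{1/3}n^{-3}\big)|x-x'|>0 .
\]
Thus $f^*$ is truthful under $\mu$.

To bound the cost, let $H\ge0$ denote relative entropy with respect to the Lebesgue measure on $I^k$. By the Gibbs variational principle, $G_p$ minimizes $\int\widehat{SC}_p\,dQ+H(Q)/\beta$ over probability measures $Q$. Compare it with the uniform measure on a cube of side $1/\beta$ in $I^k$ that contains a minimizer of $SC(\mu,\cdot)$. This gives
\[
\int SC(\mu,\vec y)\,dG_p(\vec y)\le\Opt(\mu)+\frac{1+k\log\beta}\beta+2\sup_{\vec y\in I^k}|\widehat{SC}_p(\vec y)-SC(\mu,\vec y)|.
\]
All costs under $f^*$ are at most $2$. From \eqref{eq:accuracy}, \eqref{eq:basic}, and $\Opt(\mu)\ge1/(4kL)$, we infer
\begin{equation}\label{eq:ratio}
B_{ar}^{(n)}(f^*,\mu)\le1+C\Big(\eta+\frac{1+\log\beta}\beta+h^\alpha+\sqrt{\tfrac{\log n}{nh}}\Big).
\end{equation}

If $\alpha>1$, take $N=1$, $1/h=\lfloor(n/\log n)^{1/(2\alpha+1)}\rfloor$, and $\beta=(h^{1-\alpha}\log n)^{1/2}$. Then $z_n\le Ch^{\alpha-1}$ and $h^{(\alpha-1)/2}\le C\varepsilon_n$.

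If $\alpha=1$, take $1/h=\lfloor n^{1/8}\rfloor$, $N=\lfloor\frac18\log_2n\rfloor$, and $\beta=(\log n)^{1/4}(\log\log n)^{1/2}$. Then $h_{N-1}\ge n^{-1/4}$ and $z_n\le C(\log n)^{-1/2}$.

In both cases, take $\eta=132\kappa z_n$. Conditions \eqref{eq:params} hold for large $n$, and \eqref{eq:ratio} gives the claim.
\qed
\end{proof}

The designer does not need to know $\alpha$ or $L$ to obtain convergence.

\begin{corollary}\label{cor:universal}
For every $k\ge2$, there is a sequence of mechanisms $f_n$ with the following property. For every $\mu$ with a Lipschitz density on $I$, $f_n$ is truthful under $\mu$ for all large $n$, and $B_{ar}^{(n)}(f_n,\mu)\to1$.
\end{corollary}

\begin{proof}
Take $h$ and $N$ as in the case $\alpha=1$, with $\beta=(\log n)^{1/5}$ and $\eta=1/\beta$. For every $L$, we eventually have $\eta\ge132\kappa z_n$, and the right-hand side of \eqref{eq:ratio} tends to $1$. The bound $\rho\ge1/L$ was never used in this section.
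\qed
\end{proof}

\begin{remark}
The proof gives more than \eqref{eq:BIC}. With probability at least $1-n^{-3}$, an agent who saw all the other reports would still strictly prefer to tell the truth. Moreover, the agents need not know $\mu$ or agree on it, since \eqref{eq:BIC} can be averaged over any belief on $\DD(\alpha,L)$.
\end{remark}

\section{The Limits of Prior-Independent Mechanisms}\label{sec:lower}

In this section, we prove lower bounds for all randomized mechanisms, anonymous or not, and all $\alpha>0$. To keep the numbers simple, we work on $I=[-1,30k]$. An affine change of variable preserves truthfulness and ratios, and it changes $L$ and the error terms in \eqref{eq:basic} by constant factors. Facility vectors are listed in nondecreasing order.

\subsection{A Family of Nearly Tied Distributions}

Consider the measure
\[
\sigma=\frac1{k+6}\Big(\delta_0+2\delta_1+2\delta_2+2\delta_4+\delta_9+\sum_{j=1}^{k-2}\delta_{30j}\Big).
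\]
The function $SC(\sigma,\cdot)$ has exactly two minimizers,
\[
\vec y^{\,0}=(2,9,30,\dots,30(k-2)),\qquad\vec y^{\,1}=(1,4,30,\dots,30(k-2)),
\]
where the multiples of $30$ are absent if $k=2$. Indeed, ignoring the factor $1/(k+6)$, both have cost $8$. A vector of cost at most $8$ has a separate facility within distance $8$ of each atom $30j$, and these facilities are too far to serve the first five atoms. Serving the five atoms by one facility costs at least $15$. Their four splits into two consecutive groups cost $13$, $10$, $8$, and $8$, and in the last two the medians are unique.

Let $\YY_0$ and $\YY_1$ be the sets of vectors within distance $1/10$ of $\vec y^{\,0}$ and $\vec y^{\,1}$ in the maximum norm. We call all other vectors \textit{bad}. Projecting the facilities onto $I$ keeps a bad vector bad and does not raise its cost. By compactness, there is $c_0>0$ such that $SC(\sigma,\vec y)\ge\Opt(\sigma)+c_0$ for all bad $\vec y$. Hence
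\begin{equation}\label{eq:bad}
W_1(\nu,\sigma)\le c_0/4\quad\Longrightarrow\quad SC(\nu,\vec y)\ge\Opt(\nu)+c_0/2\ \text{ for all bad }\vec y.
\end{equation}

Put $\gap(\nu)=\min_{\YY_0}SC(\nu,\cdot)-\min_{\YY_1}SC(\nu,\cdot)$, which is continuous with respect to $W_1$. The quantity $c(4,\vec y)-c(0,\vec y)$ is at least $-0.2$ on $\YY_0$ and at most $-0.8$ on $\YY_1$. So the measures $\sigma\pm t(\delta_4-\delta_0)$ have gaps of opposite signs for small $t>0$. Approximate them by strictly positive $C^\infty$ densities and take a suitable convex combination. We obtain a strictly positive $C^\infty$ density $\rho_0$ on $I$ with $\gap(\rho_0)=0$ and $W_1(\rho_0,\sigma)\le c_0/8$.

Let $\zeta$ be an even $C^\infty$ probability density supported in $J=[-\frac1{10},\frac1{10}]$, and let $\zeta_4(x)=\zeta(x-4)$. We consider the densities
\[
\rho_{t,\xi}=\rho_0+t(\zeta_4-\zeta)+\xi .
\]
The pair $(t,\xi)$ is \textit{admissible} if $\xi$ is supported in $[-\frac12,\frac12]$, $\int\xi=0$, and $|t|$, $\|\xi\|_\infty$, and $[\xi]_\alpha$ are at most $t_0$. We fix $t_0\le1$ small and $L_0$ large, in terms of $k$ and $\alpha$, so that every admissible density lies in $\DD(\alpha,L_0)$ and within $W_1$ distance $c_0/4$ of $\sigma$.

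Increasing $t$ moves agents from $J$ to a neighbourhood of $4$. The next lemma shows that this benefits the agents in $J$ under any efficient mechanism. Fix $f$, and let
\[
\bar c(\vec y)=\int c(x,\vec y)\zeta(x)\,dx,\qquad\Phi(t,\xi)=\EE\,\bar c(\vec Y),
\]
where $\vec X$ is sampled from $\rho_{t,\xi}$ and $\vec Y\sim f(\vec X)$. Notice that
\begin{equation}\label{eq:affine}
c(x,\vec y)=y_1-x\quad\text{and}\quad\bar c(\vec y)=y_1\qquad\text{if }|x|\le\tfrac12\text{ and }\vec y\text{ is not bad}.
\end{equation}

\begin{lemma}\label{lem:switch}
There is a constant $C_1$ with the following property. Let $(t,\xi)$ be admissible, let $\gamma\ge n^{-1/2}$, and suppose that $B_{ar}^{(n)}(f,\rho_{t,\xi})\le1+\gamma$. Then $\PR(\vec Y\text{ is bad})\le C\gamma$. Moreover, $\Phi(t,\xi)\le1.15$ if $t\ge C_1\gamma$, and $\Phi(t,\xi)\ge1.85$ if $t\le-C_1\gamma$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_{t,\xi}$. By \eqref{eq:basic}, the nonnegative variable $SC(\rho,\vec Y)-\Opt(\rho)$ has expectation at most $C\gamma$. The first claim follows from \eqref{eq:bad}. Since $\bar c\le SC(\rho,\cdot)+|I|$, we also get $\EE[\bar c(\vec Y)\mathbf 1_{\{\vec Y\text{ bad}\}}]\le C\gamma$.

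By \eqref{eq:affine} and $\int\xi=0$, the term $\xi$ shifts the costs of all the vectors in $\YY_0\cup\YY_1$ by the same amount. The integral $\int c(x,\vec y)(\zeta_4-\zeta)(x)\,dx$ is at least $-0.2$ on $\YY_0$ and at most $-0.7$ on $\YY_1$. Therefore $\gap(\rho)\ge t/2$ for $t>0$, and $\gap(\rho)\le t/2$ for $t<0$.

If $t\ge C_1\gamma$, then $\gamma\le1/C_1$, and Markov's inequality gives $\PR(\vec Y\in\YY_0)\le C/C_1$. Hence $\Phi\le1.1+C/C_1$. In the same way, $t\le-C_1\gamma$ gives $\Phi\ge1.9-C/C_1$. Here $C$ does not depend on $C_1$, so it suffices to take $C_1$ large.
\qed
\end{proof}

\subsection{Bounding the Incentives a Mechanism Can Provide}

For a bounded function $\varphi$, let $S(\varphi)=\sum_i\varphi(X_i)/\rho(X_i)$, where $\rho$ is the density being sampled. If $\int\varphi=0$, then $\EE\,S(\varphi)=0$. Differentiating the product density gives, for integrable $F(\vec Y)$,
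\begin{equation}\label{eq:score}
\frac{d}{d\theta}\Big|_{\theta=0}\EE_{\rho+\theta\varphi}F(\vec Y)=\EE_\rho\big[F(\vec Y)S(\varphi)\big].
\end{equation}
This needs no regularity of $f$: the density $\rho$ is bounded below, and the expectation on the left is a polynomial in $\theta$. Define
\[
\varphi_{\vec y}(x)=\zeta(x)\big(c(x,\vec y)+x-\bar c(\vec y)\big).
\]
This function has integral zero. By \eqref{eq:affine}, it vanishes identically unless $\vec y$ is bad.

\begin{lemma}\label{lem:IC}
If $(t,\xi)$ is admissible, and $f$ is truthful and has finite expected cost under $\rho_{t,\xi}$, then $\partial_t\Phi(t,\xi)\ge\EE\,S(\varphi_{\vec Y})$.
\end{lemma}

\begin{proof}
Let $U_i(x,x')=\EE\,K_f(x;(x',\vec X_{-i}))$. By \eqref{eq:BIC},
\begin{align*}
\EE[\bar c(\vec Y)S(\zeta_4)]&=\sum_i\iint U_i(x,x')\zeta(x)\zeta_4(x')\,dx\,dx'\\
&\ge\sum_i\int U_i(x,x)\zeta(x)\,dx=\EE\,S\big(\zeta\,c(\cdot,\vec Y)\big).
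\end{align*}
By \eqref{eq:score}, $\partial_t\Phi=\EE[\bar c(\vec Y)S(\zeta_4)]-\EE[\bar c(\vec Y)S(\zeta)]$. Finally, $x\mapsto x\zeta(x)$ has integral zero, so it contributes nothing to $\EE\,S(\varphi_{\vec Y})$.
\qed
\end{proof}

Thus $\Phi$ can decrease only if the bad outcomes are correlated with the fluctuations of the sample in $J$. We bound this correlation one scale at a time.

We use the following result of Daubechies \cite{Dau}. For every $m$, there are compactly supported $\phi,\psi\in C^m(\erre)$ with $\int\psi=\int x\psi=0$ such that, for every $j_0$, the functions $2^{j_0/2}\phi(2^{j_0}x-i)$ and $2^{j/2}\psi(2^jx-i)$, with $i\in\mathbb Z$ and $j\ge j_0$, form an orthonormal basis of $L^2(\erre)$.

\begin{lemma}\label{lem:wavelets}
There are index sets $\Lambda_l$, $l\ge1$, with $|\Lambda_l|\le C2^l$, functions $\psi_\lambda$ of integral zero supported in $[-\frac12,\frac12]$, and measurable coefficients $F_\lambda(\vec y)$, such that the following hold.
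\begin{enumerate}
\item[(i)] For $\lambda\in\Lambda_l$, we have $\|\psi_\lambda\|_\infty\le C$ and $\int\psi_\lambda^2\le C2^{-l}$.
\item[(ii)] If $|\theta_\lambda|\le1$, then $\xi=\sum_{\lambda\in\Lambda_l}\theta_\lambda\psi_\lambda$ satisfies $\|\xi\|_\infty\le C$ and $[\xi]_\alpha\le C2^{l\alpha}$.
\item[(iii)] For all $\vec y$, we have $\sum_{\lambda\in\Lambda_l}|F_\lambda(\vec y)|\le C2^{-l}\mathbf 1_{\{\vec y\text{ bad}\}}$, and $\varphi_{\vec y}=\sum_l\sum_{\lambda\in\Lambda_l}F_\lambda(\vec y)\psi_\lambda$ with uniform convergence.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $m=\lceil\alpha\rceil$, and keep only the basis functions whose supports meet $J$. For $j_0$ large, they are all supported in $[-\frac12,\frac12]$. For $l\ge2$, let $\Lambda_l$ index the functions $\psi(2^jx-i)$ with $j=j_0+l-2$. Let $\Lambda_1$ index the functions $\phi(2^{j_0}x-i)-2^{-j_0}(\int\phi)\,\zeta(x)$. Let $F_\lambda(\vec y)$ be the coefficient of $\psi(2^jx-i)$, or of $\phi(2^{j_0}x-i)$, in the expansion of $\varphi_{\vec y}$. Since $\int\varphi_{\vec y}=0$, the multiples of $\zeta$ cancel, and the identity in (iii) holds in $L^2$.

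Item (i) is immediate. At each level the supports have bounded overlap, so the derivative of $\xi$ of order $q\le m$ is bounded by $C2^{lq}$. Interpolating between the orders $m-1$ and $m$ gives (ii).

The function $c(\cdot,\vec y)$ is $1$-Lipschitz and piecewise linear with at most $2k-1$ breakpoints, and $|c(\cdot,\vec y)-\bar c(\vec y)|\le1/5$ on $J$. So $|\varphi_{\vec y}|\le C$, which bounds the coefficients of level $1$. Also, $\varphi_{\vec y}''$ is a measure of total variation at most $C$. The two vanishing moments let us write $\psi=\Theta''$ with $\Theta$ compactly supported. For $l\ge2$,
\[
F_\lambda(\vec y)=2^j\int\varphi_{\vec y}(x)\psi(2^jx-i)\,dx=2^{-j}\int\Theta(2^jx-i)\,\varphi_{\vec y}''(dx).
\]
Summing over $i$ gives the bound in (iii), which in turn makes the series converge uniformly.
\qed
\end{proof}

For an integer $d\ge0$, let $\Sigma_d=\sum_{l=1}^d2^{l(\alpha-1)/2}$ and
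\[
Q_n(d)=\Sigma_d\sum_{l=1}^dl\,2^{l(\alpha-1)/2}+2^{-3d/2}\sqrt{n(d+\log n)}+2^{-d}(d+\log n).
\]

\begin{lemma}\label{lem:master}
Let $\gamma\ge n^{-1/2}$. Suppose that $f$ is truthful and has ratio at most $1+\gamma$ under every admissible density. Then $\gamma\ge C^{-1}\min\{1,Q_n(d)^{-1/2}\}$ for every $d\ge0$. For $d=0$, the hypothesis is needed only for the densities $\rho_{t,0}$.
\end{lemma}

\begin{proof}
We may assume $C_1\gamma\le t_0$. For $l\le d$ and $\lambda\in\Lambda_l$, draw independent variables $\theta_\lambda$ with density $\pi_l(u)$ proportional to $(1-u^2)^{3l}$ on $[-1,1]$. Put
\[
\xi_\theta=\sum_{l=1}^dA_l\sum_{\lambda\in\Lambda_l}\theta_\lambda\psi_\lambda,\qquad A_l=\frac{c_1\,2^{-l(\alpha+1)/2}}{\Sigma_d},
\]
with $\xi_\theta=0$ if $d=0$. We have $\sum_lA_l2^{l\alpha}\le c_1$. By Lemma \ref{lem:wavelets}(ii), a small constant $c_1$ makes $(t,\xi_\theta)$ admissible for all $\theta$ and all $|t|\le t_0$. Lemmas \ref{lem:switch} and \ref{lem:IC} give
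\begin{equation}\label{eq:drop}
0.7\le\EE_\theta\big[\Phi(-C_1\gamma,\xi_\theta)-\Phi(C_1\gamma,\xi_\theta)\big]\le\int_{-C_1\gamma}^{C_1\gamma}\big|\EE_\theta\EE\,S(\varphi_{\vec Y})\big|\,dt .
\end{equation}
Fix $t$. By Lemma \ref{lem:wavelets}(iii), $\EE_\theta\EE\,S(\varphi_{\vec Y})=\sum_{l\ge1}T_l$, where
\[
T_l=\sum_{\lambda\in\Lambda_l}\EE_\theta\EE\big[F_\lambda(\vec Y)S(\psi_\lambda)\big].
\]

\textit{Levels $l\le d$.} Let $H_\lambda(\theta)=\EE\,F_\lambda(\vec Y)$. By Lemmas \ref{lem:switch} and \ref{lem:wavelets}(iii), we have $\sum_{\lambda\in\Lambda_l}|H_\lambda(\theta)|\le C2^{-l}\gamma$ for every $\theta$. By \eqref{eq:score} and an integration by parts,
\[
A_lT_l=\sum_{\lambda\in\Lambda_l}\EE_\theta\,\partial_{\theta_\lambda}H_\lambda=-\sum_{\lambda\in\Lambda_l}\EE_\theta\Big[H_\lambda(\theta)\frac{\pi_l'(\theta_\lambda)}{\pi_l(\theta_\lambda)}\Big].
\]
On $[-\frac12,\frac12]$, we have $|\pi_l'/\pi_l|\le4l$. The normalizing constant of $\pi_l$ is at least $2/(3l+1)$, so
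\[
\int_{|u|>1/2}|\pi_l'|=2\pi_l(1/2)\le(3l+1)(3/4)^{3l}\le4l\,2^{-l}.
\]
Split each expectation according to whether $|\theta_\lambda|\le1/2$. Since $|\Lambda_l|\le C2^l$, we obtain $A_l|T_l|\le Cl2^{-l}\gamma$, that is,
\[
|T_l|\le C\gamma\,\Sigma_d\,l\,2^{l(\alpha-1)/2}.
\]

\textit{Levels $l>d$.} Let $v_l=l+\log n$ and $M_l=\max_{\lambda\in\Lambda_l}|S(\psi_\lambda)|$. For every $\theta$, Lemma \ref{lem:wavelets}(i), Bernstein's inequality, and a union bound give $M_l\le C(\sqrt{n2^{-l}v_l}+v_l)$ with probability at least $1-n^{-2}$. Moreover, $M_l\le Cn$ always. Since $\gamma\ge1/n$,
\[
|T_l|\le C2^{-l}\,\EE_\theta\EE\big[M_l\mathbf 1_{\{\vec Y\text{ bad}\}}\big]\le C\gamma\big(2^{-3l/2}\sqrt{nv_l}+2^{-l}v_l\big).
\]

Summing over all the levels gives $\sum_l|T_l|\le C\gamma Q_n(d)$. Then \eqref{eq:drop} yields $0.7\le C\gamma^2Q_n(d)$.
\qed
\end{proof}

The lower bounds now follow from the choice of $d$.

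\begin{theorem}\label{thm:lower}
Let $k\ge2$, $\alpha>0$, and $L\ge L_0(k,\alpha)$. For all large $n$,
\[
\Exc_n(\alpha,L)\ge\begin{cases}C^{-1}&\text{if }\alpha<1,\\ C^{-1}(\log n)^{-3/2}&\text{if }\alpha=1,\\ C^{-1}\varepsilon_n/\sqrt{\log n}&\text{if }\alpha>1.\end{cases}
\]
In particular, $\Exc_n(\alpha,L)\to0$ if and only if $\alpha\ge1$.
\end{theorem}

\begin{proof}
Let $f$ be truthful under every $\mu\in\DD(\alpha,L)$. Let $\gamma$ be the larger of $n^{-1/2}$ and $\sup_\mu B_{ar}^{(n)}(f,\mu)-1$, which we may assume finite. We apply Lemma \ref{lem:master}.

If $\alpha<1$, both sums in the first term of $Q_n(d)$ converge as $d\to\infty$, and the other two terms tend to zero. Hence $Q_n(d)\le C$ for $d$ large in terms of $n$.

If $\alpha=1$, the choice $d=\lceil\log_2n\rceil$ gives $Q_n(d)\le C(\log n)^3$.

If $\alpha>1$, choose $d$ so that $2^{-d}$ is within a factor $2$ of $h=(\log n/n)^{1/(2\alpha+1)}$. Since $h^{3/2}\sqrt{n\log n}=h^{1-\alpha}\log n$, we get $Q_n(d)\le Ch^{1-\alpha}\log n=C\varepsilon_n^{-2}\log n$.

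In each case, the resulting bound on $\gamma$ exceeds $n^{-1/2}$ for large $n$. It therefore bounds $\sup_\mu B_{ar}^{(n)}(f,\mu)-1$. The last claim follows together with Theorem \ref{thm:upper}.
\qed
\end{proof}

The same argument with $d=0$, for which $Q_n(0)\le C\sqrt{n\log n}$, gives the following.

\begin{corollary}\label{cor:param}
For every $k\ge2$, there is a line segment of strictly positive $C^\infty$ densities with the following property. For large $n$, any mechanism that is truthful under all of them has ratio at least $1+C^{-1}(n\log n)^{-1/4}$ under one of them.
\end{corollary}

\section{The Role of Bayesian Truthfulness}

The mechanism $f^*$ is truthful at all typical profiles, so one may hope to modify it on the remaining ones and obtain dominant strategies, as for the percentile mechanisms. We close by observing that this cannot be done. The argument iterates the fact, noted in \cite{Lu}, that agents who share a position cannot gain from a joint lie.

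\begin{proposition}
For every $k\ge2$, there are two strictly positive $C^\infty$ densities and a constant $\gamma>0$ such that, for large $n$, every mechanism that is truthful in dominant strategies has ratio greater than $1+\gamma$ under one of them.
\end{proposition}

\begin{proof}
Take $\rho_\pm=\rho_{\pm t_0,0}$ and $\gamma=t_0/C_1$. If both ratios are at most $1+\gamma$, Lemma \ref{lem:switch} gives $\Phi(-t_0,0)-\Phi(t_0,0)\ge0.7$.

Sample $\vec X^-$ from $\rho_-$. Independently for each agent, with probability $2t_0\zeta(x)/\rho_-(x)$, replace its position $x$ by a sample of $\zeta_4$. The resulting profile $\vec X^+$ is a sample of $\rho_+$. Suppose that some agents are moved, and let $x_1\le\dots\le x_m$ be their original positions, which lie in $J$. Let $\vec z^{\,j}$ be obtained from $\vec X^-$ by placing the first $j$ of these agents at $x_j$. In particular, $\vec z^{\,1}=\vec X^-$.

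When an agent changes its report from $x$ to another value, $K_f(x;\cdot)$ does not decrease. Moving the agents one at a time, we get
\[
K_f(x_{j+1};\vec z^{\,j+1})\ge K_f(x_j;\vec z^{\,j+1})-(x_{j+1}-x_j)\ge K_f(x_j;\vec z^{\,j})-(x_{j+1}-x_j),
\]
and $K_f(x_m;\vec X^+)\ge K_f(x_m;\vec z^{\,m})$. Hence $K_f(x_m;\vec X^+)\ge K_f(x_1;\vec X^-)-0.2$. Since $|c(x,\cdot)-\bar c|\le0.2$ for $x\in J$, taking expectations gives $\Phi(t_0,0)\ge\Phi(-t_0,0)-0.6$, a contradiction.
\qed
\end{proof}

\section{Conclusion and Future Works}

We asked whether a facility location mechanism can learn the agents' distribution from their own reports and remain exactly truthful in the Bayesian sense. On the H\"older scale, asymptotic optimality is possible if and only if $\alpha\ge1$, and for $\alpha>1$ the optimal exponent is $(\alpha-1)/(4\alpha+2)$.

Our bounds differ by a factor $\log n$ for $\alpha>1$, and they do not identify the power of $\log n$ at $\alpha=1$. The results are asymptotic, and we have not optimized the constants. Our mechanism assumes a known bounded interval of positions and, with vanishing probability, opens facilities outside it. It would be interesting to treat unbounded supports, and to decide whether the Lipschitz case remains solvable when the facilities must stay inside the interval or at reported positions.

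\end{document}
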